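# Relevance and Connectivity: An algebraic view

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare two measures of how strongly two sets of variables are tied together in a probability distribution. The *relevance rank* is the largest rank of their joint table after uncertain evidence on the other $n$ variables. The *coupling rank* is the least number of terms in a signed decomposition of the distribution in which every term separates the two sets. We prove that for fixed relevance rank, the coupling rank is bounded by a polynomial in $n$. The previous bound was exponential. For relevance rank two the exact maximum is $n+2$. The proof shows that the multilinear equations of an irreducible variety of fixed codimension have polynomially many generators.

## 1 Introduction

Geiger and Heckerman [1993] asked when a lack of relevance must be explained by a disconnected Bayesian network. They considered two variables that are independent given every subset of the others. For strictly positive binary distributions and regular Gaussian distributions, they proved that such variables lie in different components of every minimal network. No faithfulness assumption is needed.

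Their theorem separates no connection from some connection. Networks also express degrees of connection. If all influence between two sets $X$ and $Y$ passes through one hidden variable with $r$ values, then the joint table of $X$ and $Y$ has rank at most $r$. We study the converse question. Suppose that no evidence on the remaining $n$ variables can raise the rank of this table above $r$. Must the distribution have a small structure that explains this fact?

We formalize the two sides of the question as follows. The *relevance rank* of $X$ and $Y$ is the largest rank of their posterior table when each remaining variable may be observed through its own noisy sensor. Their *coupling rank* is the least number of terms needed to write the distribution as a sum of products $f(X,A)\,g(Y,B)$, where $A$ and $B$ partition the remaining variables. The partition may change from term to term, and the factors may take negative values. We show by examples that both freedoms are needed.

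The relevance rank never exceeds the coupling rank. Our main result is a converse. In every finite distribution, relevance rank $r$ implies
$$\text{coupling rank}\;\le\;(nr+r+4)^{(r+1)2^r}.$$
For fixed $r$ this is a polynomial in $n$, and it does not depend on the number of values of any variable. The exact maximum is $1$ for $r=1$ and $n+2$ for $r=2$. For general $r$, no polynomial of degree less than $\lfloor\log_2 r\rfloor$ is a valid bound.

The result has both a probabilistic and an algebraic meaning. Sullivant, Talaska and Draisma [2010] explain rank constraints by separators in Gaussian networks with generic parameters. Mazaheri et al. [2023] use rank tests for generic mixtures of faithful discrete networks. Our theorem starts from an arbitrary distribution. It shows that, after the addition of uniform noise, bounded relevance is always explained by a hidden hypothesis with polynomially many values, under each of which $X$ and $Y$ are disconnected.

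In algebra, our two ranks are known as the commutative rank and the partition rank of a matrix of multilinear forms. Flanders [1962] proved the bound $2r$ for $n=1$. The closest earlier work is that of Moshkovitz and Zhu [2026], who prove the bound $2^n r$ over infinite fields. We replace the exponential dependence on $n$ by a polynomial one for each fixed $r$. Our bound remains $2^{o(n)}$ for $r\le(1-\epsilon)\log_2 n$.

Section 2 reviews the required notions, and Section 3 defines the two ranks. Section 4 derives the main theorem from a theorem on varieties, which is proved in the appendices. Section 5 interprets the result in terms of Bayesian multinets. Section 6 gives the lower bounds.

## 2 Soft Evidence and Multilinear Forms

Let $P$ be a distribution over a finite set of variables, each having finitely many values. Fix disjoint nonempty sets of variables $X$ and $Y$, and let $W=\{u_1,\dots,u_n\}$ be the remaining variables. Bold letters denote values. We identify subsets of $W$ with subsets of $\{1,\dots,n\}$ and write $A^c$ for the complement of $A$.

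**Definition** [Geiger and Heckerman, 1993] The sets $X$ and $Y$ are *mutually irrelevant* if they are conditionally independent given every subset of $W$. They are *uncoupled* if $X\cup A$ is independent of $Y\cup A^c$ for some $A\subseteq W$.

Geiger and Heckerman show that two variables are uncoupled exactly when they are disconnected in every minimal Bayesian network. They also show that mutual irrelevance is weaker. In their example, $x$ and $y$ are independent fair coins and $u=(x,y)$. The coins are independent whether or not $u$ is observed, but they are coupled.

A partial observation of $u$, such as the report that the coins agree, reveals this coupling. We therefore admit partial observations, in the form that Pearl [1988] calls virtual evidence.

**Definition** *Soft evidence* is a list $w=(w_1,\dots,w_n)$, where $w_i$ assigns a nonnegative likelihood to each value of $u_i$. The *evidence matrix* $M(w)$ has entries
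$$M(w)_{\mathbf X,\mathbf Y}=\sum_{\mathbf u_1,\dots,\mathbf u_n}P(\mathbf X,\mathbf Y,\mathbf u_1,\dots,\mathbf u_n)\prod_{i=1}^n w_i(\mathbf u_i).$$

When $M(w)\ne0$, it is proportional to the posterior table of $X$ and $Y$. An exact observation of $u_i$ corresponds to a unit vector $w_i$. Leaving $u_i$ unobserved corresponds to the all-ones vector.

The entries of $M(w)$ are *multilinear forms*, that is, they are linear in each vector argument $w_i$. We write $w_A=(w_i)_{i\in A}$. A *variety* is the common zero set of some complex polynomials. A property holds for *generic* points if it holds on a dense Zariski-open set.

## 3 Two Notions of Rank

**Definition** The *relevance rank* $\mathrm{rel}(X,Y)$ is the maximum rank of $M(w)$ over all soft evidence $w$. The *coupling rank* $\mathrm{cpl}(X,Y)$ is the least $N$ for which
$$P=\sum_{k=1}^N f_k(X,A_k)\,g_k(Y,A_k^c),\tag{1}$$
where $A_k\subseteq W$, and $f_k$ and $g_k$ are real functions of the indicated variables.

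Comparing coefficients shows that Equation 1 is equivalent to
$$M(w)=\sum_{k=1}^N f_k(w_{A_k})\,g_k(w_{A_k^c})^{\mathsf T},\tag{2}$$
where $f_k$ and $g_k$ are now column vectors of multilinear forms. Equation 2 defines the coupling rank of any real matrix of multilinear forms.

**Lemma 1** *The relevance rank equals the rank of $M(w)$ at a generic complex point, and it is at most the coupling rank. The coupling rank is one if and only if $X$ and $Y$ are uncoupled.*

**Proof:** A minor that vanishes for all nonnegative $w$ vanishes identically. Each term of Equation 2 has rank at most one. Finally, if $P=fg$, then the two marginals are $f\sum g$ and $g\sum f$, and their product is $P$ because $(\sum f)(\sum g)=1$. The converse is immediate. $\Box$

One might hope to explain a small relevance rank by a single partition of the variables. The following example rules this out. Let $W$ be a register of $n$ fair bits. A hidden fair switch copies $W$ into one of two registers $X$ and $Y$, and fills the other with fresh random bits. Then $\mathrm{rel}(X,Y)\le\mathrm{cpl}(X,Y)\le2$.

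Now consider the table of $X\cup A$ against $Y\cup A^c$. Sum out everything except $A$ and the corresponding bits of $Y$. The result is a positive combination of the identity matrix and the all-ones matrix, and has rank $2^{|A|}$. By symmetry, the table also has rank at least $2^{|A^c|}$. Thus every single partition has rank at least $2^{n/2}$.

The next lemma shows that strict positivity does not simplify our problem.

**Lemma 2** *For every nonzero real matrix $M$ of multilinear forms, there is a strictly positive distribution whose evidence matrix has the same size, argument dimensions, generic rank and coupling rank as $M$.*

**Proof:** The form $\xi^{\mathsf T}M(w)\zeta$ is positive at some point. Hence it is positive on a product of open sets, one for each of $\xi,\zeta,w_1,\dots,w_n$. Choose a basis inside each open set. The values of the form on tuples of basis vectors, once normalized, are a strictly positive distribution. Changes of basis and normalization preserve both ranks. $\Box$

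## 4 Distributions of Bounded Relevance

We first state the algebraic result. Let $V=V_1\times\dots\times V_n$ be a product of finite-dimensional complex vector spaces.

**Definition** A variety $Z\subseteq V$ is *conical* if it is preserved when any one argument is multiplied by a nonzero scalar. For $T\subseteq\{1,\dots,n\}$, let $C_T$ be the space of multilinear forms in $w_{T^c}$ that vanish on $Z$, and let $C=C_\emptyset$. Forms $e_1\in C_{T_1},\dots,e_N\in C_{T_N}$ *generate* $C$ if every $c\in C$ can be written as $\sum_k e_kg_k$ with $g_k$ multilinear in $w_{T_k}$.

**Theorem 3** *Let $Z\subseteq V$ be an irreducible conical variety of codimension $r\ge1$. Then $C$ is generated by at most $(nr+4)^{(r+1)2^r}$ forms. One form suffices when $r=1$, and $n+1$ forms suffice when $r=2$.*

Appendix A proves the general bound, and Appendix B proves the two special bounds. For comparison, Caviglia and De Stefani [2021] show that a homogeneous prime ideal of height $r$ has at most $r^{2^{n+1}-3}$ minimal generators of degree $n$. Their theorem concerns all forms, while ours uses multilinearity.

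Some dependence on $n$ is necessary. Let $Z$ consist of the linearly dependent $n$-tuples of vectors in $\mathbb C^{n+r-1}$. This variety is irreducible and has codimension $r$. It contains every tuple with a zero entry, so $C_T=0$ for $T\ne\emptyset$. The maximal minors are linearly independent elements of $C$, so at least $\binom{n+r-1}{r-1}$ generators are needed.

We can now prove the main theorem.

**Theorem 4** *Let $P$ be any finite distribution, and let $r=\mathrm{rel}(X,Y)$. Then*
$$r\;\le\;\mathrm{cpl}(X,Y)\;\le\;(nr+r+4)^{(r+1)2^r}.$$
*If $r=1$, then $X$ and $Y$ are uncoupled. If $r=2$, then $\mathrm{cpl}(X,Y)\le n+2$.*

**Proof:** The first inequality is in Lemma 1. Let $\Omega$ be the dense open set of complex points $w$ at which $M(w)$ has rank $r$. Introduce an additional argument $w_0$, indexed by the values of $X$. Let $Z$ be the closure of
$$\{(w_0,w): w\in\Omega,\ w_0^{\mathsf T}M(w)=0\}.$$
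This set is a vector bundle over $\Omega$, so $Z$ is irreducible of codimension $r$. It is conical and has $n+1$ arguments. Let $e_1,\dots,e_N$ be the generators given by Theorem 3.

The generators may be chosen real. Indeed, $Z$ is preserved by complex conjugation, so the real forms are Zariski dense in each $C_{T_k}$. Surjectivity of the map $(g_k)\mapsto\sum e_kg_k$ onto $C$ is a nonempty open condition on $(e_k)\in\prod C_{T_k}$. Hence some real tuple satisfies it.

Since $Z$ contains $\{0\}\times\Omega$, every nonzero $e_k$ involves $w_0$. For each value $\mathbf Y$, the $\mathbf Y$-th coordinate of $w_0^{\mathsf T}M(w)$ is a real element of $C$. Therefore
$$\big(w_0^{\mathsf T}M(w)\big)_{\mathbf Y}=\sum_{k=1}^N e_k(w_0,w_{A_k})\,g_{k,\mathbf Y}(w_{A_k^c}),$$
where we may replace each $g_{k,\mathbf Y}$ by its real part. Comparing coefficients of $w_0$ yields Equation 2. $\Box$

The case $r=1$ contains the theorem of Geiger and Heckerman for binary distributions, without the positivity assumption that they conjectured to be unnecessary. This case is elementary. Its algebraic content is a known factorization criterion for multilinear polynomials [Shpilka and Volkovich, 2010].

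**Theorem 5** *If the variables in $W$ are binary, then $X$ and $Y$ are mutually irrelevant if and only if they are uncoupled.*

**Proof:** Mutual irrelevance says that the $2\times2$ minors of $M(w)$ vanish whenever every $w_i$ is one of $(1,0)$, $(0,1)$ and $(1,1)$. Each minor is a quadratic form in each $w_i$. A quadratic form in two variables that vanishes at these three vectors is zero. Applying this fact to one argument at a time shows that mutual irrelevance is equivalent to $\mathrm{rel}(X,Y)=1$. Now use Lemma 1 and Theorem 4. $\Box$

Theorem 3 also applies to tensors. The *partition rank* of a $d$-linear form is the least number of products of two nonconstant multilinear forms, in complementary arguments, that sum to it. Its *geometric rank* is the codimension of the set of tuples $(w_1,\dots,w_{d-1})$ at which it vanishes for all $w_d$ [Kopparty, Moshkovitz and Zuiddam, 2020]. Over $\mathbb C$, geometric rank $r$ implies partition rank at most $2^{d-1}r$ [Cohen and Moshkovitz, 2023]. For fixed $r$ we obtain a bound polynomial in $d$.

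**Theorem 6** *A complex $d$-linear form of geometric rank $r\ge1$ has partition rank at most $(dr+4)^{(r+1)2^r}$. If $r=2$, its partition rank is at most $d$.*

**Proof:** Let $Z$ be an irreducible component of codimension $r$ of the set that defines the geometric rank. It is conical because the group of scalings is connected. The coefficients of the form with respect to $w_d$ belong to $C$. Expand them in the generators given by Theorem 3, and collect the terms containing each generator. $\Box$

## 5 Bayesian Multinets

A Bayesian multinet describes a domain by a hypothesis variable $h$ and a separate local network for each value of $h$ [Geiger and Heckerman, 1996]. Suppose that $h$ is hidden, has $m$ values, and leaves $X$ and $Y$ disconnected in every local network. Then the observed distribution is a mixture of $m$ distributions in which $X$ and $Y$ are uncoupled. We call such a mixture a *separating multinet with $m$ hypotheses*. Its relevance rank is at most $m$.

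Theorem 4 gives a converse, since the negative values in Equation 1 can be absorbed by uniform noise.

**Definition** A *dilution* of $P$ is a distribution $\epsilon P+(1-\epsilon)P_0$, where $P_0$ is uniform and $0<\epsilon\le1$.

**Theorem 7** *If some dilution of $P$ is a separating multinet with $m$ hypotheses, then $\mathrm{rel}(X,Y)\le m+1$. Conversely, if $\mathrm{rel}(X,Y)=r$, then some dilution of $P$ is a separating multinet with at most $2(nr+r+4)^{(r+1)2^r}$ hypotheses.*

**Proof:** The sets $X$ and $Y$ are uncoupled in $P_0$. Subtracting a multiple of $P_0$ from the dilution gives $\mathrm{cpl}(X,Y)\le m+1$, which proves the first claim.

For the converse, take Equation 1 with $N=\mathrm{cpl}(X,Y)$. Choose $t$ larger than every value of every $|f_k|$ and $|g_k|$. Then
$$\sum_{k=1}^N\big[(t+f_k)(t+g_k)+(t-f_k)(t-g_k)\big]=2Nt^2+2P.$$
Each of the $2N$ products is proportional to a strictly positive distribution in which $X$ and $Y$ are uncoupled. The right-hand side is proportional to a dilution of $P$. Theorem 4 bounds $N$. $\Box$

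Dilution cannot be omitted, even for $n=1$. Let $x$, $y$ and $u$ take values in $\{1,\dots,s\}$, with $P$ proportional to $(x-u)^2(y-u)^2$. Expanding the first factor shows that the coupling rank is at most three.

Suppose that $P$ is a sum of $m$ nonnegative terms, each of the form $f(x)g(y,u)$ or $f(y)g(x,u)$. If $2^m<s$, there are values $a\ne b$ such that, in every term, $f(a)=0$ exactly when $f(b)=0$. Some term is positive at $(x,y,u)=(a,a,b)$. That term is then positive at $(b,a,b)$ or at $(a,b,b)$, where $P$ vanishes. Hence $m\ge\log_2 s$.

## 6 Extremal Distributions

Lampert and Moshkovitz [2025] prove that the $m\times m$ determinant has partition rank at least $\log_2 m+1$. Viewed as a bilinear form in two of its rows, the determinant has rank two. Their result therefore shows that the coupling rank can grow logarithmically at relevance rank two.

We obtain the exact growth from a restriction of the determinant. The method, substituting matrices for variables, comes from the theory of noncommutative rank [Fortin and Reutenauer, 2004; Derksen and Makam, 2018].

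**Theorem 8** *For all $n\ge k\ge1$, there is a strictly positive distribution, with $u_1,\dots,u_n$ ternary, for which*
$$\mathrm{rel}(X,Y)=2^k\qquad\text{and}\qquad\mathrm{cpl}(X,Y)=(\lfloor n/k\rfloor+2)^k.$$

**Proof:** By Lemma 2, it suffices to construct a real matrix of multilinear forms. First let $k=1$. Write $w_i=(a_i,b_i,c_i)$, and define the column vectors
$$\beta=(1,0,b_1/a_1,\dots,b_n/a_n),\qquad\gamma=(0,1,c_1/a_1,\dots,c_n/a_n).$$
Let
$$M=a_1\cdots a_n\,(\beta\gamma^{\mathsf T}-\gamma\beta^{\mathsf T}).$$
The diagonal of $M$ is zero, and the other entries are multilinear. Its generic rank is two. It has $n+2$ rows, so its coupling rank is at most $n+2$.

Choose real $2\times2$ matrices $B$ and $C$ such that $BC-CB$ is invertible. Substitute the identity on $(\mathbb R^2)^{\otimes n}$ for every $a_i$. For $b_i$ and $c_i$, substitute the operators $B_i$ and $C_i$ that act as $B$ and $C$ on the $i$-th tensor factor. Operators with different indices commute, so this substitution is well defined on multilinear forms. Each term of Equation 2 becomes a block column times a block row, and has rank at most $2^n$.

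It remains to show that the resulting block matrix is invertible. Its first two block rows are
$$(0,I,C_1,\dots,C_n)\qquad\text{and}\qquad-(I,0,B_1,\dots,B_n).$$
From the block row belonging to $w_i$, subtract $B_i$ times the first row and $C_i$ times the second. Only its diagonal block remains, and this block is $C_iB_i-B_iC_i$. The matrix is now block triangular, with an invertible leading $2\times2$ array of blocks followed by invertible diagonal blocks. Its rank is $(n+2)2^n$, so Equation 2 needs $n+2$ terms.

For general $k$, take the Kronecker product of $k$ such matrices on disjoint sets of $\lfloor n/k\rfloor$ arguments. Multiply it by $a_i$ for each unused argument. The generic rank is $2^k$. Up to a reordering of rows and columns, the substituted matrix is a Kronecker product of invertible matrices. Hence the coupling rank again equals the number of rows. $\Box$

Taking $k=1$ shows that the bound $n+2$ in Theorem 4 is attained for every $n\ge1$. Taking $k=\lfloor\log_2 r\rfloor$ shows that a polynomial bound for relevance rank at most $r$ must have degree at least $\lfloor\log_2 r\rfloor$.

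## 7 Summary

We have extended the correspondence between irrelevance and disconnectedness to higher degrees of connection. A bound on the dependence that soft evidence can create forces a decomposition into polynomially many separating terms. This holds for every finite distribution, and the bound is exact for relevance ranks one and two.

For $r\ge3$ we have not determined the best degree of the polynomial. It lies between $\lfloor\log_2 r\rfloor$ and $(r+1)2^r$. Our results also concern exact ranks only. We do not know whether a comparable theorem holds for tables that are merely close to low rank.

## Appendix A: Arbitrary Codimension

We prove the general bound of Theorem 3 by a form of Gaussian elimination. We show that a form in $C$ is determined by its values on few slices of $V$. We then eliminate the largest slices in favor of smaller ones. The resulting chains of slices have length at most $r$, however large $n$ is.

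Fix $n,r\ge1$, and put
$$L=(nr+1)^r,\qquad\Lambda=(nr+4)^{r+1},\qquad m_j=\Lambda^{2^j-1}.$$
Throughout, $Z\subseteq V=\prod_{i\in I}V_i$ is an irreducible variety of codimension $j\le r$, where $I$ is an ordered set with $|I|\le n$. Write $V_T=\prod_{i\in T}V_i$. Let $Z_T$ be the closure of the projection of $Z$ to $V_{T^c}$, and let $\delta(T)$ be its codimension.

Call a point $z\in Z$ *regular* if it is smooth and every projection $Z\to V_{T^c}$ has differential of rank $\dim Z_T$ at $z$. By generic smoothness, the regular points form a dense open subset of $Z$. At such a point, let $Q$ be the quotient of $V$ by the tangent space of $Z$. Let $Q_i$ and $Q_T$ be the images of $V_i$ and $V_T$ in $Q$. The cokernel of the differential of the projection is $Q/Q_T$, so
$$\delta(T)=j-\dim Q_T.\tag{3}$$

**Definition** The *closure* of $S\subseteq I$ is $\bar S=\{i:Q_i\subseteq Q_S\}$. A *flat* is a set equal to its closure.

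By Equation 3, flats do not depend on the regular point. An intersection of flats is a flat. If $S\subsetneq T$ are flats, then $\delta(S)>\delta(T)$. Every flat is the closure of at most $r$ elements, so there are at most $L$ flats. For a flat $T$, the flats of $Z_T$ are the sets $S\setminus T$, where $S\supseteq T$ is a flat of $Z$.

Let $K_T$ be the field of rational functions of $w_T$, and let $K=K_I$. Let $\mathcal M_T\subseteq K$ be the space of multilinear forms in $w_{T^c}$ with coefficients in $K_T$.

**Definition** An *elementary operator* at a flat $S$ is a map
$$f\mapsto f-e\cdot f(w_S,q),\qquad e\in C_S,\quad q\in V_{S^c}.$$

Such an operator maps $C$ into $C$. For each $T\subseteq S$, it is a $K_T$-linear map of $\mathcal M_T$ into itself. We prove the following statement.

**Theorem 9** *Some product of at most $m_j$ elementary operators maps $C$ to zero.*

Adding up the terms subtracted by the successive operators expresses each $c\in C$ as $\sum e_kg_k$. Thus Theorem 9 implies the general bound of Theorem 3. Its proof uses three lemmas.

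**Definition** A vector $b=(b_i)_{i\in T}$ of nonnegative integers *spans* $Q_T$ if one can choose $b_i$ vectors from each $Q_i$ so that together they span $Q_T$.

**Lemma 10** *Let $z$ be regular, let $y=z_{T^c}$, and suppose that $b$ spans $Q_T$. For generic vectors $q_i^0,\dots,q_i^{b_i}\in V_i$, $i\in T$, there are scalars $t_{ia}$ such that*
$$\Big(\big(q_i^0+\textstyle\sum_{a=1}^{b_i}t_{ia}q_i^a\big)_{i\in T},\ y\Big)\in Z.$$

**Proof:** Let $Z^y=\{u\in V_T:(u,y)\in Z\}$. By the constant rank theorem, $Z^y$ is a manifold near $z_T$, and its tangent space is the kernel of $V_T\to Q_T$. Consider the polynomial map
$$\big(u,\ t,\ (q_i^a)_{a\ge1}\big)\mapsto\Big(\big(u_i-\textstyle\sum_a t_{ia}q_i^a\big)_{i\in T},\ (q_i^a)_{a\ge1}\Big),\qquad u\in Z^y.$$
Its differential is surjective when $u=z_T$, $t=0$, and the images of the $q_i^a$ span $Q_T$. Its image is thus a constructible set with nonempty interior, and so contains a dense Zariski-open set. $\Box$

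The count in the next lemma is modeled on external activity in matroid theory.

**Lemma 11** *Let $T$ be a flat, let $z$ be regular, and let $y=z_{T^c}$. There are at most $L$ pairs $(S,q)$, with $\bar S\subsetneq T$ and $q\in V_{S^c}$, and coefficients $\gamma_{S,q}\in K_T$, such that*
$$c(w_T,y)=\sum_{(S,q)}\gamma_{S,q}\;c(w_S,q)\qquad\text{for every }c\in C.$$

**Proof:** Choose generic vectors $v_i\in Q_i$ for $i\in T$. For $\alpha\in\{0,\dots,r\}^T$, put
$$E_i(\alpha)=\mathrm{span}\{v_l:l<i,\ \alpha_l>0\}.$$
Call $i$ *free* in $\alpha$ if $v_i\notin E_i(\alpha)$. By genericity, $Q_i\subseteq E_i(\alpha)$ whenever $i$ is not free. Call $\alpha$ *reduced* if $\alpha_i=r$ for every $i$ that is not free. Let $b(\alpha)$ agree with $\alpha$ on the free coordinates and be zero elsewhere. Put $S(\alpha)=\{i:\alpha_i=r\}$. We make three observations.

First, there are at most $L$ reduced vectors. The $v_i$ with $b(\alpha)_i>0$ are linearly independent, so $b(\alpha)$ has at most $r$ nonzero entries. This leaves at most $(nr+1)^r$ possibilities. A reduced $\alpha$ can be recovered from $b(\alpha)$ from left to right, because whether $i$ is free depends only on the earlier coordinates.

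Second, lowering free coordinates of a reduced vector gives a reduced vector. The spaces $E_i$ can only shrink, so free coordinates remain free.

Third, if $Q_{S(\alpha)}=Q_T$, then $b(\alpha)$ spans $Q_T$. For each free $i$ with $\alpha_i>0$, choose $\alpha_i$ vectors of $Q_i$ that include $v_i$, and that span $Q_i$ if $\alpha_i=r$. By induction along the order, the span of these vectors contains $Q_i$ for every $i$ that is not free. It therefore contains $Q_{S(\alpha)}$.

Now take generic vectors $p_i^0,\dots,p_i^r\in V_i$ for $i\in T$, and write $c[\alpha]=c((p_i^{\alpha_i})_{i\in T},y)$. Suppose that $\alpha$ is reduced and $Q_{S(\alpha)}=Q_T$. Apply Lemma 10 to $b=b(\alpha)$, with $q_i^0=p_i^{\alpha_i}$ and $q_i^a=p_i^{a-1}$ for $1\le a\le b_i$. These vectors are jointly generic because $b_i\le\alpha_i$.

Every $c\in C$ vanishes at the point given by that lemma. Expanding by multilinearity expresses $c[\alpha]$ as a combination of values $c[\alpha']$, where $\alpha'$ is obtained by lowering a nonempty set of free coordinates. The coefficients do not depend on $c$, and each $\alpha'$ is reduced.

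Start with $\alpha=(r,\dots,r)$ and repeat this step. It terminates because the sum of the coordinates decreases. We conclude that the linear functional $c\mapsto c(p^r,y)$ is in the span of the functionals $c\mapsto c[\alpha]$, where $\alpha$ is reduced and $Q_{S(\alpha)}\ne Q_T$.

Fix generic $p^0,\dots,p^{r-1}$ and regard $p^r$ as the variable $w_T$. The rank of a polynomial matrix over $K_T$ equals its rank at a generic point. Hence the same inclusion in a span holds over $K_T$. Each remaining $c[\alpha]$ has the form $c(w_S,q)$ with $S=S(\alpha)$ and $\bar S\subsetneq T$. $\Box$

We next introduce the objects that the elimination keeps track of.

**Definition** A *functional of level $S$*, where $S$ is a flat, is a linear map $\eta$ from $C$ to the polynomials in $w_S$. A linear map $F:C\to K$ is *carried* by a finite list of functionals if
$$F(c)=\sum_\eta\gamma_\eta\,\eta(c)\qquad\text{for all }c\in C,\tag{4}$$
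with coefficients $\gamma_\eta\in K$ that do not depend on $c$.

Given Equation 4 and a flat $T$, call $y\in V_{T^c}$ *admissible* if no denominator of a $\gamma_\eta$ becomes zero identically when $w_{T^c}=y$. Generic points are admissible. The same substitution turns a functional of level $S$ into a functional of level $S\cap T$, which we call its *restriction*. If $S\subseteq T$, the restriction is the original functional. Otherwise its level is strictly smaller.

**Lemma 12** *For every $q\in V_{T^c}$ there are admissible points $y_0,\dots,y_n$ and constants $\lambda_0,\dots,\lambda_n$ such that*
$$f(w_T,q)=\sum_{a=0}^n\lambda_a\,f(w_T,y_a)\qquad\text{for all }f\in\mathcal M_T.\tag{5}$$
*If $F$ has values in $\mathcal M_T$ and $\theta$ is an elementary operator at $T$, then $\theta F$ is carried by the list for $F$ together with at most $n+1$ restrictions of each of its members.*

**Proof:** Equation 5 is trivial if $q$ is admissible. Otherwise, join $q$ to an admissible point by a line. All but finitely many points of this line are admissible, and $f$ has degree at most $n$ on it. Lagrange interpolation gives Equation 5. For the second claim, substitute Equation 4 into the right-hand side of Equation 5. $\Box$

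**Proof of Theorem 9:** We use induction on $j$. If $j=0$, then $C=0$ and no operator is needed.

Let $j\ge1$, and let $R$ be the closure of the empty set. The irreducible varieties $Z\subseteq V_R\times Z_R$ have equal codimension, so they are equal. Thus $C$ lies in the $K_R$-span of $C_R$, and a product of operators that works for $Z_R$ also works for $Z$. We may therefore assume that $\emptyset$ is a flat.

Order the nonempty flats so that $\delta$ is nondecreasing. We process them one at a time. We maintain a product $F:C\to C$ of elementary operators, carried by a list in which no functional has a processed flat as its level. Initially $F$ is the identity, carried by one functional of level $I$.

*Separating one level.* Let $T$ be the next flat. All flats that strictly contain $T$ have been processed. Split Equation 4 as $F=F_T+F'$, where $F_T$ collects the terms of level $T$. Let $\Gamma\subseteq K$ be the $K_T$-span of the coefficients of these terms. Then $F_T$ has values in $\Gamma$, and $\dim_{K_T}\Gamma$ is at most the number of listed functionals of level $T$.

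We use two kinds of $K_T$-linear maps into $K_T$, called *tests*.

1. The map $g\mapsto g(w_T,y)-g(w_T,y')-g(w_T,y'')$. Here $y$, $y'$ and $y''$ are admissible, agree outside one argument $i\notin T$, and satisfy $y_i=y_i'+y_i''$.
2. The map given by the right-hand side of Equation 5, for $q=z_{T^c}$ with $z$ regular.

Each test uses at most $n+2$ admissible points. It is defined on $\Gamma$ and on the values of $F$ and $F'$.

Suppose that every test vanishes on some $g\in\Gamma$. By the tests of the first kind, $g$ is additive in each $w_i$ with $i\notin T$. Differentiating this identity shows that $g$ is linear in each such argument, so $g\in\mathcal M_T$. By the tests of the second kind, $g(w_T,z_{T^c})=0$ for all regular $z$.

Write $g=\sum_a\rho_a(w_T)\,e_a(w_{T^c})$, with the $\rho_a\in K_T$ linearly independent over $\mathbb C$ and the $e_a$ multilinear. Each $e_a$ vanishes at all regular points, and hence on $Z$. Thus $g$ lies in the $K_T$-span of $C_T$.

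Choose tests $\phi_1,\dots,\phi_s$ whose restrictions to $\Gamma$ form a basis for the span of all tests on $\Gamma$. Then $s\le\dim_{K_T}\Gamma$. Choose $g_1,\dots,g_s\in\Gamma$ dual to these tests, and define
$$F^*=F_T-\sum_{l=1}^s g_l\cdot(\phi_lF_T).$$
The values of $F^*$ lie in $\Gamma$, and every test vanishes on them. Hence they lie in the $K_T$-span of $C_T$. The remainder
$$F-F^*=F'+\sum_{l=1}^s g_l\cdot(\phi_lF-\phi_lF')\tag{6}$$
therefore has values in $\mathcal M_T$.

We claim that the remainder is carried without using level $T$. The map $\phi_lF'$ is carried by at most $n+2$ restrictions of each functional in $F'$. None of the functionals in $F'$ has a level containing $T$. If $\phi_l$ is of the first kind, then $\phi_lF=0$. If it is of the second kind, then $\phi_lF(c)=(Fc)(w_T,z_{T^c})$. Since $Fc\in C$, Lemma 11 shows that this map is carried by at most $L$ functionals $c\mapsto(Fc)(w_S,q)$, of levels $\bar S\subsetneq T$. This proves the claim.

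*Eliminating the level.* Since $\delta(T)<j$, the induction hypothesis applies to $Z_T$. It gives a product $\Theta$ of at most $m_{\delta(T)}$ elementary operators, at flats containing $T$, that maps $C_T$ to zero. The product is $K_T$-linear, so $\Theta F^*=0$. Replace $F$ by
$$\Theta F=\Theta(F-F^*).$$
Apply Lemma 12 to Equation 6, once for each factor of $\Theta$. We add a restriction to the list only when its level is strictly smaller than that of the functional it comes from.

Every functional created in this step has a level strictly inside $T$, or strictly inside a flat that has not yet been processed. The value of $\delta$ at its level therefore exceeds $\delta(T)$. The new list has no member of level $T$ or of an earlier level, as required.

*Finishing.* When all nonempty flats have been processed, every listed functional has level $\emptyset$ and so takes values in $\mathbb C$. By Equation 4, $\dim F(C)$ is at most the length of the list.

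If $F(C)\ne0$, choose $e\in F(C)$ and $q\in V$ with $e(q)=1$. The elementary operator $f\mapsto f-e\cdot f(q)$ maps $F(C)$ onto a proper subspace of itself. At most $\dim F(C)$ such operators therefore map it to zero.

*Counting.* Let $N_k$ be the number of functionals ever listed whose level $S$ has $\delta(S)\le k$. Then $N_0=1=m_0$.

Let $1\le k\le j$. Apart from the initial functional, every functional counted by $N_k$ is created in a step with $\delta(T)\le k-1$. If it is a restriction, then the functional it comes from is counted by $N_{k-1}$. Together, these steps use at most $N_{k-1}$ tests and at most $Lm_{k-1}$ elementary operators. Hence
$$N_k\le1+LN_{k-1}+(n+2)\,N_{k-1}\,(N_{k-1}+Lm_{k-1}).$$
If $N_{k-1}\le m_{k-1}$, it follows that
$$N_k+Lm_{k-1}\le\big((n+4)L+n+3\big)m_{k-1}^2\le\Lambda\,m_{k-1}^2=m_k.$$
By induction this inequality holds for all $1\le k\le j$. Processing the flats uses at most $Lm_{j-1}$ operators, and finishing uses at most $N_j$. The total is at most $m_j$. $\Box$

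## Appendix B: Codimensions One and Two

We prove the two remaining claims of Theorem 3. We may assume that $C\ne0$. We use the fact that a factor of a multilinear form is homogeneous in each argument. It is therefore multilinear in some of the arguments, and its cofactor is multilinear in the others.

If $r=1$, then $Z$ is the zero set of an irreducible polynomial. This polynomial divides every element of $C$, so it generates $C$.

Let $r=2$. As in Appendix A, we may assume that every $Q_i$ is nonzero. Partition the arguments into *blocks*. Each flat $G$ with $\delta(G)=1$ is a block, and each $i$ with $Q_i=Q$ forms a block by itself. Fix a generic point $p\in V$. For $c\in C$ and a block $G$, put
$$c_G=c(w_G,p_{G^c}).$$

First, we show that $c=0$ if every $c_G$ is zero. Suppose that a set $S$ contains elements $i$ and $l$ from different blocks. One vector from $Q_i$ and one from $Q_l$ can be chosen to span $Q$. For generic $w$, apply Lemma 10 with $T=I$, base point $(w_S,p_{S^c})$, and directions $p_i$ and $p_l$. It expresses $c(w_S,p_{S^c})$ as a combination of the corresponding values for $S\setminus\{i\}$, $S\setminus\{l\}$ and $S\setminus\{i,l\}$. Induction on $|S|$ gives $c(w)=0$.

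If $\delta(G)=1$, let $e_G$ be the irreducible equation of the hypersurface $Z_G$. Call a block $G$ *split* if $\delta(G)=1$ and $e_G$ is multilinear in $w_{G^c}$. Next, we show that
$$\dim\{c_G:c\in C\}\le2\qquad\text{if }G\text{ is not split}.\tag{7}$$

If $G=\{i\}$ and $Q_i=Q$, then the fiber of $Z$ over $p_{G^c}$ is a nonempty variety of codimension two in $V_i$. At most two independent linear forms vanish on it, which gives Equation 7.

Otherwise $\delta(G)=1$. The polynomial $e_G$ is homogeneous in each argument because $Z$ is conical. It involves every argument outside $G$ because $G$ is a flat. As it is not multilinear, it has degree at least two in some $w_l$. Choose a direction in $V_l$, independently of $p$, along which its degree is at least two.

Since $e_G$ is irreducible and $p$ is generic, the line through $p_{G^c}$ in this direction meets $Z_G$ in two distinct points $y$ and $y'$. A generic line of this direction misses any fixed variety of codimension two. Hence $y$ and $y'$ are projections of regular points of $Z$. By linearity in $w_l$, the form $c_G$ is a combination of $c(w_G,y)$ and $c(w_G,y')$.

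Near such a regular point, the fiber $Z^y$ is a smooth hypersurface in $V_G$. Its tangent space contains no $V_i$ with $i\in G$, since $Q_i\ne0$. The irreducible equation of this hypersurface therefore involves every argument in $G$. It divides $c(w_G,y)$, so $c(w_G,y)$ is a constant multiple of it. The same holds for $y'$, and Equation 7 follows.

Finally, let $C^0$ consist of those $c\in C$ for which $c(p)=0$, and $c_G=0$ for every block $G$ that is not split. Evaluation at $p$ is a nonzero functional on $C$, and it factors through each map $c\mapsto c_G$. By Equation 7, the codimension of $C^0$ in $C$ is at most one plus the number of blocks that are not split.

For $c\in C^0$, consider
$$c-\sum_{G\text{ split}}\frac{e_G(w_{G^c})}{e_G(p_{G^c})}\;c_G(w_G).$$
This form belongs to $C$. Since $c_G(p_G)=c(p)=0$, it vanishes on the slice through $p$ of every block. It is therefore zero. Thus $C$ is generated by the forms $e_G$ of the split blocks, together with a basis for a complement of $C^0$. There are at most $n$ blocks, so at most $n+1$ forms are used. $\Box$
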